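# Crowd-Aware Bounds for Multi-Target Attacks on the Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-target privacy attack, each unknown record helps to hide the others. Bounds that depend only on the privacy parameters cannot see this effect. We quantify it for every Gaussian mechanism with sensitivity-to-noise ratio $\mu$ and every product prior, with no assumption on the queries, the dimension or the number of records $n$. The total information leaked about individual records is governed by an effective dimension $\tau$. It equals $(\frac12+O(\mu^2))\tau$ for small $\mu$ and is at most $(1+o(1))\tau\log\mu$ for large $\mu$, and both estimates are sharp. For every decomposable success metric, we give a formula for the Bayes optimal success with error $O(\mu\sqrt{n\tau})$, and a linear regression attack that achieves it. These laws hold for the total even though they can fail completely for a single target. Finally, we show that the optimal attribute inference attack on noisy $k$-way marginals weakens in $k$ explicit steps as the table grows, at every noise level.

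## 1 Introduction

Differential privacy (DP) protects against an adversary who knows every record but one. Swanberg, Annamalai, Hayes, Balle and Smith [1] study a game in which all $n$ records are unknown and are attacked together. Their bounds use only the privacy parameters and the prior success probabilities, so the guarantee for each target remains valid if the adversary is told all the other records. Their benchmark, the *idealized Gaussian attack*, puts the targets in orthogonal directions, where the other records are irrelevant.

Real releases are rarely orthogonal. In a table of noisy marginals, many targets contribute to each cell. Attacks on such tables fall well short of the bounds in [1], which attributes the gap mainly to suboptimal attacks. This leads us to ask: *what does the adversary lose by not knowing the other targets?*

A tempting answer is that the other records act like extra Gaussian noise with the same covariance. For a single target this is false. A sum of discrete records can be decoded and subtracted, even at arbitrarily strong privacy levels (Proposition 3.5). We show that the answer is nevertheless correct for the total over all targets.

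| Reference | Queries | Uses unknown records | Matching attack | Finite $n$ |
|---|---|---|---|---|
| Parameter-only bounds [1, 3, 4, 5] | any | ✗ | at most for worst-case mechanisms | ✓ |
| Channel capacity bound | any | ✓ | ✗ | ✓ |
| Optimal tracing [6, 7] | means of independent coordinates | ✓ | ✓ | ✗ |
| Replica formulas [8, 9] | i.i.d. random | ✓ | ✓ | ✗ |
| **Ours** | **any** | ✓ | ✓ (small $\mu$) | ✓ |

*Table 1: Bounds on attacks against the Gaussian mechanism. Appendix D discusses earlier work.*

### 1.1 Our Contributions

**A Law for Total Leakage.** At every fixed noise level, the total leakage is within constant factors of the effective dimension. We find the sharp constant in the upper bound at both ends of the privacy range (Theorem 3.2).

**A Near-Optimal Attack.** At high privacy, one linear regression is nearly Bayes optimal for all priors and all decomposable metrics (Theorem 3.4). This limits how much any future attack can improve on it.

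**Noisy Marginals.** For the tabular mechanism of [1] with random known attributes, we find the exact limiting optimal success whenever $n$ lies between consecutive powers of the number of attributes (Theorem 4.1).

## 2 Background

Record domains are finite and logarithms are natural. We use replace-one adjacency and scale the noise to unit variance.

**Definition 2.1 (Gaussian mechanism).** A *$\mu$-Gaussian mechanism* outputs
$$Y=\sum_{i=1}^n\phi_i(X_i)+Z,\qquad Z\sim\mathcal N(0,\mathrm{Id}_m),$$
where the maps $\phi_i:\mathcal X_i\to\mathbb R^m$ satisfy $\|\phi_i(x)-\phi_i(x')\|\le\mu$ for all $x,x'$.

Such a mechanism is $\mu$-GDP [2]. The maps $\phi_i$ may depend on any attributes that the adversary already knows.

### 2.1 Threat Modeling

We use the generic attack game of [1]. Records $X_i\sim\mathcal D_i$ are independent. The adversary knows the priors and the mechanism, sees $Y$, and outputs a guess $\mathbf z$. Its score is a *decomposable metric*
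$$\mathcal L(X,\mathbf z)=\sum_i\ell_i(X_i,\mathbf z),\qquad \ell_i\in\{0,1\}.$$
This covers membership inference, attribute inference, and exact or approximate reconstruction. We write $p(\mathbf z)=\mathbb E\,\mathcal L(X,\mathbf z)$ for the baseline of a fixed guess, and $\mathrm{Opt}$ for the largest expected score of any adversary.

## 3 Our Crowd-Aware Bounds

We first define the effective dimension. We then bound the total leakage, identify a near-optimal attack, and explain why summing over targets is necessary. Proofs are in Appendices A and B.

### 3.1 Leverage and Effective Dimension

The adversary can subtract the mean of $Y$, so we assume that $V_i=\phi_i(X_i)$ is centered. Let
$$C_i=\mathrm{Cov}(V_i),\qquad C=\sum_iC_i,\qquad \Sigma=\mathrm{Cov}(Y)=\mathrm{Id}+C.$$

**Definition 3.1.** The *leverage* of target $i$ is $\tau_i=\operatorname{tr}(\Sigma^{-1}C_i)$. The *effective dimension* is $\tau=\sum_i\tau_i$. The *total leakage* is $\mathcal I=\sum_iI(X_i;Y)$.

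The first two quantities are computed from covariances alone, and $\tau\le\min(m,n\mu^2/2)$.

### 3.2 Bounding the Total Leakage

**Theorem 3.2.** *Consider any $\mu$-Gaussian mechanism and any product prior.*

*(a) If $\mu\le1$, then*
$$\left(\tfrac12-0.56\mu^2\right)\tau\ \le\ \mathcal I\ \le\ \left(\tfrac12+1.7\mu^2\right)\tau.$$

*(b) If $\mu\ge1$, then for every $\theta\in(0,1)$,*
$$\frac{0.09\,\tau}{\mu^2}\ \le\ \mathcal I\ \le\ \frac{\log\mu+2.2\log(1/\theta)}{1-\theta}\,\tau.$$

In part (b), $\theta=1/2$ gives $\mathcal I\le(2\log\mu+3.1)\tau$. For large $\mu$, taking $\theta=1/\log\mu$ gives $\mathcal I\le(1+o(1))\tau\log\mu$. Proposition B.1 shows that this leading constant, and the order of the error in (a), are optimal.

For comparison, the standard capacity argument gives $\mathcal I\le I(X;Y)\le\frac12\log\det\Sigma$. That bound can grow like $\frac m2\log n$. Ours does not grow with $n$ once $m$ and $\mu$ are fixed.

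The theorem limits every attack relative to the attack-dependent baseline used in [1]. Write $\mathrm{kl}$ for the binary relative entropy.

**Corollary 3.3.** *For any adversary $\mathcal A$, let $\bar\ell=\mathbb E\,\mathcal L(X,\mathcal A(Y))/n$ and $\bar p=\mathbb E\,p(\mathcal A(Y))/n$. Then $\mathrm{kl}(\bar\ell\,\|\,\bar p)\le\mathcal I/n$. In particular, the expected score exceeds the expected baseline by at most*
$$\sqrt{n\mathcal I/2}=O\big(\sqrt{n\tau\log(2+\mu)}\big).$$

### 3.3 The Optimal Attack

For a fixed guess $\mathbf z$, let $b(\mathbf z)=\sum_i\mathbb E[\ell_i(X_i,\mathbf z)V_i]$. The least-squares prediction of its score from $Y$ is
$$\widehat{\mathcal L}(\mathbf z)=p(\mathbf z)+b(\mathbf z)^\top\Sigma^{-1}Y.$$
The *regression attack* outputs a guess that maximizes $\widehat{\mathcal L}$. Define
$$\mathrm{Lin}=\mathbb E\max_{\mathbf z}\left[p(\mathbf z)+b(\mathbf z)^\top\Sigma^{-1/2}G\right],\qquad G\sim\mathcal N(0,\mathrm{Id}_m).$$

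**Theorem 3.4.** *Let $\mu\le1$. For every $\mu$-Gaussian mechanism, product prior and decomposable metric, both $\mathrm{Opt}$ and the expected score of the regression attack are within $2.2\,\mu\sqrt{n\tau}$ of $\mathrm{Lin}$. Moreover, the tilted priors $\widehat{\mathcal D}_i(x)\propto\mathcal D_i(x)\exp(\phi_i(x)^\top\Sigma^{-1}Y)$ satisfy*
$$\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_i\mid Y)\,\big\|\,\widehat{\mathcal D}_i\big)\le2.26\,\mu^2\tau.$$

Thus a single linear solve extracts all but an $O(\mu^2)$ fraction of the total leakage.

As an example, suppose each target is a fair bit $X_i=\pm1$ that must be guessed exactly, and $\phi_i(x)=xa_i$. The attack is then the sign of the ridge regression estimate, and
$$\mathrm{Opt}=\frac n2+\sum_i\sqrt{\frac{\tau_i}{2\pi}}\ \pm\ 2.2\,\mu\sqrt{n\tau}.$$
When the leverages are comparable, this determines the advantage up to a factor $1+O(\mu)$, however small that advantage is.

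### 3.4 Individual Targets

One might try to prove these results target by target. The corresponding statement is false. Let $\Phi$ be the standard normal distribution function.

**Proposition 3.5.** *For all $\mu,\gamma>0$, there is a $\mu$-Gaussian mechanism on fair bits in which a target of leverage at most $\gamma$ can be guessed with probability at least $\Phi(\mu/2)-\gamma$.*

The value $\Phi(\mu/2)$ is the best possible even for an adversary who knows all other records. So this target appears hidden by the crowd and gets almost no protection from it. Our proofs therefore work with the entropy of the whole release, as a function of which records are present.

### 3.5 Numerical Comparison With Prior Work

Take $n=10^6$ fair bits, $m=100$ queries and $\mu=1/4$. A bound on expected accuracy that uses only $\mu$ and the prior cannot go below $\Phi(1/8)\approx0.550$, which orthogonal targets attain. Maximized over all query sets, the capacity argument gives about $0.511$. Corollary 3.3 gives $0.506$. When the leverages are equal and $\tau\approx m$, the value $\mathrm{Lin}/n$ is about $0.504$.

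## 4 Bounding Attribute Inference from Noisy Marginals

We now turn to the tabular case study of [1], where we obtain an exact limit at every noise level.

### 4.1 Setup

Each record has $d$ known attributes $U_i\in\mathcal U^d$ and a secret $X_i\in[q]$. All $nd$ known values are i.i.d. from a distribution $\nu$ with collision probability $c=\sum_u\nu(u)^2$. Given the known attributes, the secrets are independent with arbitrary priors.

The mechanism releases every $k$-way marginal involving the secret, with $k\ge2$ and noise calibrated to $\mu$-GDP. Writing $r=k-1$ and $e_x$ for a one-hot vector,
$$\phi_i(x)=\frac{\mu}{\sqrt2}\,\psi(U_i)\otimes e_x,\qquad \psi(u)=\binom dr^{-1/2}\Big(\bigotimes_{a\in S}e_{u_a}\Big)_{S\subseteq[d],\,|S|=r}.$$

Let $\mathrm{Ideal}(\mu')$ be the optimal expected score in the idealized Gaussian setting of [1], with the same priors and metric. There the adversary sees $\frac{\mu'}{\sqrt2}e_{X_i}+\mathcal N(0,\mathrm{Id}_q)$ separately for each $i$.

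### 4.2 Results

**Theorem 4.1.** *Fix $k,q,\nu,\mu$ and $j\in\{0,\dots,k-1\}$, and set*
$$w_j=\Pr[\mathrm{Binomial}(k-1,1-c)>j].$$
*Let $d\to\infty$ with $n/d^j\to\infty$. If $j<k-1$, assume also that $n/d^{j+1}\to0$. Then*
$$\sup\ \frac1n\left|\mathrm{Opt}-\mathrm{Ideal}(\mu\sqrt{w_j})\right|\longrightarrow0$$
*in probability over the known attributes. The supremum is over all product priors and decomposable metrics.*

**Leakage Falls in Steps.** For 3-way marginals of fair bits, the optimal accuracy is as follows.

| Adversary | Limiting accuracy | At $\mu=2$ |
|---|---|---|
| Knows all other secrets | $\Phi(\mu/2)$ | 0.841 |
| Knows none, $1\ll n\ll d$ | $\Phi(\sqrt3\mu/4)$ | 0.807 |
| Knows none, $d\ll n\ll d^2$ | $\Phi(\mu/4)$ | 0.691 |
| Knows none, $n\gg d^2$ | $1/2$ | 0.500 |

**Better Attacks Cannot Close the Gap.** Since $w_0=1-c^{k-1}<1$, the effective privacy parameter is below $\mu$ as soon as the number of targets is large. This happens even when the release has far more cells than records. In this model, part of the gap between attacks and parameter-only bounds belongs to the mechanism itself.

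## 5 Conclusion

For the Gaussian mechanism, the protection that unknown records give one another is governed, in total, by a computable effective dimension. At high privacy, linear regression recovers nearly everything that leaks.

**Limitations and Future Work.** Our bounds concern expected scores and non-adaptive queries, whereas [1] also bounds tails for arbitrary DP mechanisms. We have not optimized constants, and the error in Theorem 3.4 can exceed the advantage when $\mu$ is not small or the leverages are very uneven. For marginals, the windows $n\asymp d^j$ are covered only by the general bounds of Section 3.

**Broader Impacts.** These results assume that the adversary is uncertain about the other records, and they do not protect each individual. Proposition 3.5 shows why they should not replace a worst-case DP guarantee.

## A Gaussian Mechanism Proofs

### A.1 Preliminaries

Put $s=\mu^2$ and $S=\sum_iV_i$. The sensitivity assumption gives $\|\phi_i(x)\|\le\mu$, $C_i\preceq\frac s4\mathrm{Id}$ and $\operatorname{tr}C_i\le s/2$. Define
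$$\tau_{ij}=\operatorname{tr}(\Sigma^{-1}C_i\Sigma^{-1}C_j)\ge0,\qquad \tau'=\sum_{i,j}\tau_{ij}=\operatorname{tr}\big((\Sigma^{-1}C)^2\big)\le\tau.$$

Let $\kappa=(e^s-1-s)/s^2\ge\frac12$, so that $e^t\le1+t+\kappa t^2$ for $|t|\le s$. For $s\le1$,
$$\kappa\le0.72,\quad e^s-1\le1.72s,\quad \kappa e^s\le\tfrac12+1.46s,\quad \frac{e^{\kappa s}-1}{s}\le\tfrac12+0.56s.\tag{1}$$
Indeed, each left side is a power series in $s$ with nonnegative coefficients, so it lies below its chord on $[0,1]$.

For $T\subseteq[n]$, let $Y_T=\sum_{i\in T}V_i+Z$, with covariance $\Sigma_T$ and differential entropy $h(T)$. Set
$$F(T)=\tfrac12\log\det(2\pi e\Sigma_T),\qquad \Gamma(T)=F(T)-h(T)=\mathrm{KL}\big(Y_T\,\|\,\mathcal N(0,\Sigma_T)\big)\ge0.$$
The vector $Y_T$ is the output of a $\mu$-Gaussian mechanism of effective dimension $m-\operatorname{tr}\Sigma_T^{-1}\le\tau$. It therefore suffices to prove the next two lemmas for $T=[n]$.

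Write $\partial_if(T)=f(T)-f(T\setminus\{i\})$ and $\partial_{ij}=\partial_i\partial_j$. By independence and the chain rule,
$$\partial_ih(T)=I(X_i;Y_T),\qquad \partial_{ij}h(T)=-I(X_i;X_j\mid Y_T).\tag{2}$$
Let $T_\theta$ contain each index independently with probability $\theta$. By multilinearity,
$$\frac{d}{d\theta}\mathbb Ef(T_\theta)=\frac1\theta\,\mathbb E\sum_{i\in T_\theta}\partial_if(T_\theta),\qquad \frac{d^2}{d\theta^2}\mathbb Ef(T_\theta)=\frac1{\theta^2}\,\mathbb E\sum_{i\ne j\in T_\theta}\partial_{ij}f(T_\theta),\tag{3}$$
where the pairs are ordered.

We will show that $\Gamma$ is small and almost convex along $T_\theta$. These two facts control its first derivative, which measures the difference between $\mathcal I$ and its Gaussian prediction.

### A.2 The release is close to Gaussian

**Lemma A.1.** *If $\mu\le1$, then $\Gamma(T)\le s\tau/4$ for all $T$.*

*Proof.* For $t\ge0$, let $Y_t=S+Z_t$, where $Z_t\sim\mathcal N(0,N_t)$ and $N_t=\mathrm{Id}+t\Sigma$. Then $Y_t$ has covariance $\Sigma_t=(1+t)\Sigma=N_t+C$. Its negative score is $\xi_t=\mathbb E[N_t^{-1}Z_t\mid Y_t]$. The divergence of $Y_t$ from $\mathcal N(0,\Sigma_t)$ is at most $\frac12\log\det(\Sigma_tN_t^{-1})$, which tends to $0$. De Bruijn's identity therefore gives
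$$\Gamma([n])=\frac12\int_0^\infty\frac{\mathbb E\|\Sigma^{-1/2}(Y_t-\Sigma_t\xi_t)\|^2}{(1+t)^2}\,dt.\tag{4}$$

We rewrite the numerator using an exchangeable pair, following Bonis [10, Lemma 10]. Let $\Delta_i=V_i'-V_i$, where $V_i'$ is an independent copy of $V_i$, and let
$$\mathcal E(u)=\exp\big(u^\top N_t^{-1}Z_t-\tfrac12u^\top N_t^{-1}u\big).$$
For bounded $f$, shifting the Gaussian and then swapping $V_i$ with $V_i'$ gives
$$\mathbb E[\Delta_i\mathcal E(\Delta_i)f(Y_t)]=\mathbb E[\Delta_if(Y_t+\Delta_i)]=-\mathbb E[\Delta_if(Y_t)].$$
Hence $\mathbb E[V_i\mid Y_t]=\frac12\mathbb E[\Delta_i(\mathcal E(\Delta_i)-1)\mid Y_t]$. Since $Y_t-N_t\xi_t=\mathbb E[S\mid Y_t]$, we obtain
$$Y_t-\Sigma_t\xi_t=\mathbb E[W\mid Y_t],\qquad W=\tfrac12\sum_i\Delta_i\big(\mathcal E(\Delta_i)-1\big)-CN_t^{-1}Z_t.$$
By Jensen's inequality, it suffices to bound $\mathbb E\|\Sigma^{-1/2}W\|^2$. We split it into the conditional variance and the conditional mean given $Z_t$.

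*Variance.* Given $Z_t$, the summands are independent. Also $N_t\succeq(1+t)\mathrm{Id}$. The expected conditional variance is therefore at most
$$\tfrac14\sum_i\mathbb E\Big[\|\Sigma^{-1/2}\Delta_i\|^2\big(e^{\Delta_i^\top N_t^{-1}\Delta_i}-1\big)\Big]\le\tfrac\tau2\big(e^{s/(1+t)}-1\big).$$
Its integral against $(1+t)^{-2}dt$ is $\kappa s\tau/2\le0.36s\tau$.

*Mean.* Let $\Lambda=\sum_i\mathrm{Law}(\Delta_i)$. This measure is symmetric, is supported on $\|u\|\le\mu$, and has second moment matrix $2C$. With $R(u)=\mathcal E(u)-1-u^\top N_t^{-1}Z_t$, we have
$$\mathbb E[W\mid Z_t]=\tfrac12\int uR(u)\,\Lambda(du),\qquad \mathbb E[R(u)R(v)]=\sum_{k\ge2}\frac{(u^\top N_t^{-1}v)^k}{k!}.$$
It follows that
$$\mathbb E\|\Sigma^{-1/2}\mathbb E[W\mid Z_t]\|^2=\frac14\sum_{k\ge2}\frac{A_k(t)}{k!},\qquad A_k(t)=\iint(u^\top\Sigma^{-1}v)(u^\top N_t^{-1}v)^k\,\Lambda(du)\Lambda(dv).$$
The terms with even $k$ vanish by symmetry.

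Work in an eigenbasis of $\Sigma$ with eigenvalues $\lambda_l$, and put $M_{a,l_1,\dots,l_k}=\int u_au_{l_1}\cdots u_{l_k}\,\Lambda(du)$. Then
$$A_k(t)=\sum_{a,l_1,\dots,l_k}\frac{M_{a,l_1,\dots,l_k}^2}{\lambda_a\prod_{r=1}^k(1+t\lambda_{l_r})}\le\sum_{a,l_1,\dots,l_k}\frac{M_{a,l_1,\dots,l_k}^2}{\lambda_a(1+t\lambda_{l_1})^k},$$
by the AM–GM inequality and the symmetry of $M$. Integrating in $t$,
$$\int_0^\infty A_k(t)\,dt\le\frac1{k-1}\iint(u^\top\Sigma^{-1}v)^2(u^\top v)^{k-1}\,\Lambda(du)\Lambda(dv)\le\frac{4s^{k-1}\tau'}{k-1}.$$
Each $A_k$ is nonnegative and $(1+t)^{-2}\le1$. So the conditional mean contributes at most
$$\tau\sum_{k\ge3\text{ odd}}\frac{s^{k-1}}{k!\,(k-1)}\le0.09s\tau$$
to the integral in (4). Thus $\Gamma([n])\le\frac12(0.36+0.09)s\tau\le s\tau/4$. ∎

### A.3 The divergence is almost convex

**Lemma A.2.** *If $\mu\le1$, then $\sum_{i\ne j\in T}\partial_{ij}\Gamma(T)\ge-3.6s\tau$ for all $T$. Also $\partial_iF([n])\le(\frac12+\frac s8)\tau_i$.*

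*Proof.* By (2), $\partial_{ij}\Gamma=\partial_{ij}F+I(X_i;X_j\mid Y)$. We bound the two terms separately.

*The Gaussian term.* Let $B_i=\Sigma^{-1/2}C_i\Sigma^{-1/2}$, $\tilde B_i=B_i(\mathrm{Id}-B_i)^{-1}$ and $\sigma=s/4$. From $\Sigma\succeq\mathrm{Id}+C_i$ and $C_i\preceq\sigma\,\mathrm{Id}$, we get
$$\tilde B_i\preceq(1+\sigma)B_i\preceq\sigma\,\mathrm{Id}.$$
Hence $\partial_iF=\frac12\log\det(\mathrm{Id}+\tilde B_i)\le\frac12(1+\sigma)\tau_i$, which is the second claim.

Next, $(\mathrm{Id}-B_i)^{-1}(\mathrm{Id}-B_i-B_j)(\mathrm{Id}-B_j)^{-1}=\mathrm{Id}-\tilde B_i\tilde B_j$. The eigenvalues of $\tilde B_i\tilde B_j$ lie in $[0,\sigma^2]$, so
$$\partial_{ij}F=\tfrac12\log\det(\mathrm{Id}-\tilde B_i\tilde B_j)\ge-\frac{(1+\sigma)^2}{2(1-\sigma^2)}\tau_{ij}\ge-\left(\tfrac12+\tfrac s3\right)\tau_{ij}.\tag{5}$$

*The information term.* Let $\rho_i(x)=\Pr[X_i=x\mid Y]/\mathcal D_i(x)$. Bayes' rule gives
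$$\rho_i(x)=\mathbb E\big[e^{\Delta^\top Z-\|\Delta\|^2/2}\,\big|\,Y\big],\qquad \Delta=\phi_i(x)-V_i.$$
So $\mathbb E\rho_i(x)=1$ and $\mathbb E\rho_i(x)^2\le e^s$.

Let $P$ be the law of $(X_i,X_j,Y)$. Let $Q$ be the law obtained by drawing $X_i$ and $X_j$ independently from their posteriors given $Y$. Then $I(X_i;X_j\mid Y)=\mathrm{KL}(P\|Q)$.

We apply the variational inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\mathbb E_Q(e^f-1)$ to $f=-g$, where $g=V_i^\top\Sigma^{-1}V_j$. Here $|g|\le s$, $\mathbb E_Pg=0$ and $\mathbb E_Pg^2=\tau_{ij}$. Under $Q$, the pair $(X_i,X_j)$ has density $\mathbb E[\rho_i(x)\rho_j(x')]\le e^s$ with respect to its prior, by Cauchy–Schwarz. Writing $\bar V_i=\mathbb E[V_i\mid Y]$, we conclude that
$$I(X_i;X_j\mid Y)\ge\mathbb E_Qg-\kappa\,\mathbb E_Qg^2\ge\mathbb E\big[\bar V_i^\top\Sigma^{-1}\bar V_j\big]-\kappa e^s\tau_{ij}.\tag{6}$$

We now sum the first term over $i\ne j$. The projection of $\mathbb E[S\mid Y]$ onto linear functions of $Y$ is $C\Sigma^{-1}Y$. Therefore
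$$\sum_{i,j}\mathbb E\big[\bar V_i^\top\Sigma^{-1}\bar V_j\big]=\mathbb E\|\Sigma^{-1/2}\mathbb E[S\mid Y]\|^2\ge\mathbb E\|\Sigma^{-1/2}C\Sigma^{-1}Y\|^2=\tau'.$$
For the diagonal terms, write $\bar V_i=\sum_x\mathcal D_i(x)(\rho_i(x)-1)\phi_i(x)$. Cauchy–Schwarz gives $\mathbb E\|\Sigma^{-1/2}\bar V_i\|^2\le(e^s-1)\tau_i$.

Combining these bounds with (1), (5) and (6),
$$\sum_{i\ne j}\partial_{ij}\Gamma\ge\tau'-1.72s\tau-\left(1+1.46s+\tfrac s3\right)\tau'\ge-3.6s\tau.\qquad∎$$

### A.4 Proof of Theorem 3.2(a)

*Upper bound.* Let $\gamma(\theta)=\mathbb E\,\Gamma(T_\theta)$. Lemma A.1 gives $0\le\gamma\le s\tau/4$. Lemma A.2 and (3) give $\gamma''(\theta)\ge-3.6s\tau/\theta^2$. Taylor's formula at $1$, evaluated at $3/4$, yields
$$-\tfrac14\gamma'(1)=\gamma(\tfrac34)-\gamma(1)-\int_{3/4}^1(t-\tfrac34)\gamma''(t)\,dt\le s\tau\left(\tfrac14+3.6\big(\log\tfrac43-\tfrac14\big)\right).$$
Hence $-\gamma'(1)\le1.55s\tau$. By (2), (3) and Lemma A.2,
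$$\mathcal I=\sum_i\partial_iF([n])-\gamma'(1)\le\left(\tfrac12+\tfrac s8+1.55s\right)\tau\le\left(\tfrac12+1.7s\right)\tau.$$

*Lower bound.* Let $\eta_i(x)=\phi_i(x)^\top\Sigma^{-1}Y$, and let $H_i=\sum_x\mathcal D_i(x)e^{\eta_i(x)}$ be the normalizer of $\widehat{\mathcal D}_i$. Fix $x$, and put $a=\Sigma^{-1}\phi_i(x)$ and $v=a^\top\Sigma a\le s$.

Since $|a^\top V_j|\le s$, we have $\mathbb Ee^{a^\top V_j}\le e^{\kappa a^\top C_ja}$. Also $\mathbb Ee^{a^\top Z}\le e^{\kappa\|a\|^2}$. Multiplying these bounds and using convexity and (1),
$$\mathbb Ee^{\eta_i(x)}\le e^{\kappa v}\le1+\left(\tfrac12+0.56s\right)v.$$
The average of $v$ over $x\sim\mathcal D_i$ is $\tau_i$, so
$$\mathbb EH_i-1\le\left(\tfrac12+0.56s\right)\tau_i.\tag{7}$$
Since $\mathbb E\eta_i(X_i)=\tau_i$ and $\log H_i\le H_i-1$,
$$0\le\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_i\mid Y)\,\|\,\widehat{\mathcal D}_i\big)=\mathcal I-\tau+\sum_i\mathbb E\log H_i\le\mathcal I-\left(\tfrac12-0.56s\right)\tau.\tag{8}$$
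This proves the lower bound. ∎

### A.5 Proofs of Theorem 3.2(b) and Corollary 3.3

*Lower bound.* By adding noise and rescaling, we can turn $Y$ into $S/(2\mu)+Z$. This mechanism is $\frac12$-Gaussian and has effective dimension at least $\tau/(4\mu^2)$. Data processing and part (a) give $\mathcal I\ge0.36\,\tau/(4\mu^2)$.

*Upper bound.* In the same way, degrade $Y$ to $\tilde Y$, distributed jointly with $X$ as $S/\mu+Z$. This mechanism is $1$-Gaussian and has effective dimension at most $\tau$. Let $B$ be the complement of $T_\theta$. Independence of the records gives $\sum_{i\in B}I(X_i;Y)\le I(X_B;Y)$ for each fixed $B$. Therefore
$$(1-\theta)\,\mathcal I\le\mathbb E_B\,I(X_B;Y)\le\mathbb E_B\,I(X_B;\tilde Y)+I(X;Y\mid\tilde Y).$$

The first term equals $\tilde h([n])-\mathbb E\,\tilde h(T_\theta)$, where $\tilde h$ is the entropy function of the degraded mechanism. By (2), (3) and part (a), it is at most $\int_\theta^1 2.2\,\tau\,dt/t=2.2\,\tau\log(1/\theta)$.

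For the second term we use the I-MMSE identity [12]:
$$\frac d{dt}I(S;\sqrt tS+Z)=\tfrac12\mathbb E\big\|S-\mathbb E[S\mid\sqrt tS+Z]\big\|^2.$$
The best linear estimator has error $\operatorname{tr}\big(C(\mathrm{Id}+tC)^{-1}\big)$, which is at most $\tau/t$ for $t\le1$. Hence
$$I(X;Y\mid\tilde Y)=I(X;Y)-I(X;\tilde Y)\le\frac12\int_{\mu^{-2}}^1\frac\tau t\,dt=\tau\log\mu.\qquad∎$$

*Proof of Corollary 3.3.* Let $X_i'$ be an independent copy of $X_i$. By data processing,
$$I(X_i;Y)\ge\mathrm{kl}\big(\mathbb E\ell_i(X_i,\mathcal A(Y))\,\big\|\,\mathbb E\ell_i(X_i',\mathcal A(Y))\big).$$
Average over $i$ using the joint convexity of $\mathrm{kl}$, and then apply Pinsker's inequality. ∎

### A.6 Proof of Theorem 3.4

The divergence bound follows from (8) and the upper bound in Theorem 3.2(a). It remains to compare scores, which we do in three steps.

*From the posterior to the tilted prior.* By Pinsker's inequality and Cauchy–Schwarz,
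$$\sum_i\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(X_i\mid Y),\widehat{\mathcal D}_i\big)\le\sqrt{1.13\,ns\tau}\le1.07\mu\sqrt{n\tau}.$$

*From the tilted prior to the linear prediction.* Write $\mathcal D_i[f]$ for the mean of $f$ under $\mathcal D_i$, and let $r_i=e^{\eta_i}-1-\eta_i\ge0$. Since $\mathcal D_i[\eta_i]=0$, we have $\mathcal D_i[r_i]=H_i-1$. For every $f:\mathcal X_i\to[0,1]$,
$$\mathcal D_i[(1+\eta_i)f]-\widehat{\mathcal D}_i[f]=(H_i-1)\widehat{\mathcal D}_i[f]-\mathcal D_i[r_if].$$
Both terms on the right lie in $[0,H_i-1]$, so their difference is at most $H_i-1$ in absolute value. By (7) and $\tau\le ns/2$,
$$\sum_i\mathbb E(H_i-1)\le1.06\tau\le0.75\mu\sqrt{n\tau}.$$
Now $\widehat{\mathcal L}(\mathbf z)=\sum_i\mathcal D_i[(1+\eta_i)\ell_i(\cdot,\mathbf z)]$, so the first two steps give
$$\mathbb E\max_{\mathbf z}\left|\mathbb E[\mathcal L(X,\mathbf z)\mid Y]-\widehat{\mathcal L}(\mathbf z)\right|\le1.82\mu\sqrt{n\tau}.$$
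Thus both $\mathrm{Opt}$ and the expected score of the regression attack are within this distance of $\mathbb E\max_{\mathbf z}\widehat{\mathcal L}(\mathbf z)$.

*From the release to a Gaussian.* For each fixed $\mathbf z$, the vector $b(\mathbf z)$ is the covariance of $\mathcal L(X,\mathbf z)$ with $Y$, and $\mathrm{Var}\,\mathcal L(X,\mathbf z)\le n/4$. Hence $\|\Sigma^{-1/2}b(\mathbf z)\|\le\sqrt n/2$. So $\max_{\mathbf z}\widehat{\mathcal L}(\mathbf z)$ is a $(\sqrt n/2)$-Lipschitz function of $\Sigma^{-1/2}Y$.

Talagrand's inequality [13] states that $W_2^2(P,\mathcal N(0,\mathrm{Id}))\le2\,\mathrm{KL}(P\|\mathcal N(0,\mathrm{Id}))$. Together with Lemma A.1, it gives
$$\left|\mathbb E\max_{\mathbf z}\widehat{\mathcal L}(\mathbf z)-\mathrm{Lin}\right|\le\frac{\sqrt n}2\sqrt{\frac{s\tau}2}\le0.36\mu\sqrt{n\tau}.$$
The errors add up to less than $2.2\mu\sqrt{n\tau}$. ∎

## B Tightness

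**Proposition B.1.** *As $\mu\to0$, the error terms $\mu^2\tau$ in Theorem 3.2(a) and $\mu\sqrt{n\tau}$ in Theorem 3.4 have optimal order. There are also mechanisms with $\mu\to\infty$ and $\mathcal I\ge(1-o(1))\tau\log\mu$.*

*Proof.* For the first error term, take one fair sign with $\phi(x)=\mu x/2$, and put $t=\mu^2/4$. Then $\mathcal I=t/2-t^2/4+O(t^3)$, while $\tau/2=t/2-t^2/2+O(t^3)$. Their difference has order $\mu^2\tau$.

For the second, let $X_i\in\{-1,0,1\}$ have probabilities $(\frac14,\frac12,\frac14)$, let $\phi_i(x)=\frac\mu2xe_i$, and ask the adversary to guess each $|X_i|$. Then $b\equiv0$ and $\mathrm{Lin}=n/2$. The likelihood ratio of $|X_i|=1$ to $X_i=0$ is
$$e^{-\mu^2/8}\cosh(\mu Y_i/2)=1+\tfrac{\mu^2}8(Y_i^2-1)+O(\mu^4),$$
with the error measured in $L^1$ of the standard Gaussian. Hence $\mathrm{Opt}-n/2=\Theta(n\mu^2)=\Theta(\mu\sqrt{n\tau})$.

Finally, take $m=1$, fair bits $X_i\in\{0,1\}$ and $\phi_i(x)=n2^ix$ for $i\in[n]$. Then $\mu=n2^n$ and $\tau<1$. Distinct datasets have sums at least $2n$ apart, so all bits can be decoded with probability $1-o(1)$. Fano's inequality gives $\mathcal I\ge(1-o(1))n\log2=(1-o(1))\log\mu$. ∎

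**Proof of Proposition 3.5.** Use coordinates $0,1,\dots,m$, and three groups of records with independent fair signs.

- The target contributes $\pm\frac\mu2e_0$.
- Each of $N$ records contributes $\pm N^{-1/2}a$, where $a=Ke_0+\frac\mu K\sum_{j\ge1}e_j$. We take $N$ large enough to meet the sensitivity bound. These records sum to $ga$, where $g$ has mean $0$ and variance $1$.
- For each $j\ge1$, each of $2M$ records contributes $\pm\frac\mu2e_j$. Their sum is an integer multiple of $\mu e_j$.

The third group disappears modulo $\mu$, so
$$\frac1m\sum_{j=1}^me^{2\pi\mathrm iY_j/\mu}=e^{2\pi\mathrm ig/K}\cdot\frac1m\sum_{j=1}^me^{2\pi\mathrm iZ_j/\mu}.$$
The last average converges in probability to $e^{-2\pi^2/\mu^2}>0$. The event $|g|<K/4$ has probability at least $1-16/K^2$. On this event, the argument of the left side determines $Kg$ with an error that tends to $0$ in probability as $m\to\infty$, uniformly in $N$ and $M$.

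The adversary subtracts this estimate from $Y_0$ and takes the sign. Choosing $K$ and then $m$ large gives success at least $\Phi(\mu/2)-\gamma$.

Now let $M\to\infty$. By the Schur complement formula, $(\Sigma^{-1})_{00}\to1/\Sigma_{00}\le K^{-2}$. The target's leverage is $\frac{\mu^2}4(\Sigma^{-1})_{00}$, which is below $\gamma$ for large $K$ and $M$. ∎

## C Noisy Marginal Proofs

Write $w=w_j$. Let $K$ be the $n\times n$ Gram matrix of the unit vectors $\psi(U_i)$. Let $P$ and $Q$ be the positive and negative parts of $K-w\,\mathrm{Id}$, so that $K=w\,\mathrm{Id}+P-Q$ and $0\preceq Q\preceq w\,\mathrm{Id}$.

**Lemma C.1.** *Under the assumptions of Theorem 4.1, $\operatorname{tr}Q=o(n)$ and $\log\det(\mathrm{Id}+\mu^2P)=o(n)$ in probability.*

*Proof.* We use a decomposition familiar from kernel regression [14]. Write $e_u=\nu+\bar e_u$, where $\bar e_u$ has mean zero under $\nu$, and expand each block of $\psi$. This produces one term for each pair $J\subseteq S$, with factors $\bar e_{u_a}$ for $a\in J$ and $\nu$ for $a\in S\setminus J$. Let $\psi^>$ collect the terms with $|J|>j$, and let $K^>$ be the Gram matrix of the vectors $\psi^>(U_i)$.

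Each remaining term depends on at most $j$ coordinates of $u$. So $\psi-\psi^>$ takes values in a fixed subspace of dimension $O(d^j)$, and $K-K^>$ has rank $O(d^j)=o(n)$.

If $j=r$, then $K^>=0=w\,\mathrm{Id}$. Otherwise, $K^>_{ii'}$ is the average over $S$ of a bounded function $f_S$ of the coordinates of $U_i$ and $U_{i'}$ in $S$. There are two cases.

- Suppose $i\ne i'$. If $|S\cap S'|\le j$, every term of $f_S$ has a mean-zero factor whose variable does not occur in $f_{S'}$. Then $\mathbb Ef_Sf_{S'}=0$. Only an $O(d^{-j-1})$ fraction of pairs $S,S'$ remain, so $\mathbb E(K^>_{ii'})^2=O(d^{-j-1})$.
- Suppose $i=i'$. Since $\|\nu\|^2=c$ and $\mathbb E\|\bar e_u\|^2=1-c$, we have $\mathbb Ef_S=\sum_{J\subseteq S,\,|J|>j}(1-c)^{|J|}c^{r-|J|}=w$. Disjoint sets give independent terms, so $\mathrm{Var}\,K^>_{ii}=O(1/d)$.

Therefore $\mathbb E\|K^>-w\,\mathrm{Id}\|_F^2=O(n/d+n^2/d^{j+1})=o(n)$.

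By Weyl's inequalities, for each fixed $\epsilon>0$, the number $N$ of eigenvalues of $K-w\,\mathrm{Id}$ outside $[-\epsilon,\epsilon]$ is $o(n)$ in probability. Thus $\operatorname{tr}Q\le\epsilon n+N$. Since $\operatorname{tr}P\le\operatorname{tr}K=n$, concavity gives
$$\log\det(\mathrm{Id}+\mu^2P)\le\mu^2\epsilon n+N\log(1+\mu^2n/N).$$
Divide by $n$, and let $n\to\infty$ and then $\epsilon\to0$. ∎

**Proof of Theorem 4.1.** Condition on the known attributes. Put $\beta=\mu/\sqrt2$, and let $\mathsf X$ be the $n\times q$ matrix with rows $e_{X_i}-\mathbb Ee_{X_i}$.

An observation $\beta A\mathsf X+Z$ has the sufficient statistic $\beta A^\top A\mathsf X+A^\top Z$, whose law depends on $A$ only through $A^\top A$. The release is therefore equivalent to the pair
$$Y'=\beta(w\,\mathrm{Id}-Q)^{1/2}\mathsf X+Z',\qquad Y''=\beta P^{1/2}\mathsf X+Z'',$$
with independent standard Gaussian noises. The idealized release is $Y^\circ=\beta\sqrt w\,\mathsf X+Z'$. Given $Y^\circ=y$, the posterior is a product $\pi(\cdot\mid y)=\bigotimes_i\pi_i(\cdot\mid y_i)$.

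The rows of $\mathsf X$ are independent and centered, with second moment at most $1$. Also $(\sqrt w-\sqrt{w-t})^2\le t$ for $t\in[0,w]$. Hence
$$\mathbb E\|Y'-Y^\circ\|_F^2\le\beta^2\operatorname{tr}Q.\tag{9}$$
The divergence of the law of $(X,Y')$ from that of $(X,Y^\circ)$ is half the left side of (9). By the chain rule,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid Y',Y'')\,\|\,\pi(\cdot\mid Y')\big)\le I(X;Y''\mid Y')+\tfrac{\beta^2}2\operatorname{tr}Q.$$

The observations $Y'$ and $Y''$ are independent given $X$, so $I(X;Y''\mid Y')\le I(X;Y'')$. The capacity bound, applied to each of the $q$ columns, gives $I(X;Y'')\le\frac q2\log\det(\mathrm{Id}+\mu^2P)$. By Lemma C.1, the displayed divergence is $o(n)$.

Divergence from a product measure is at least the sum of the marginal divergences. Pinsker's inequality therefore shows that the true marginal posteriors differ from the $\pi_i(\cdot\mid Y_i')$ by $o(n)$ in summed expected total variation. Hence $\mathrm{Opt}=\mathbb E\,\Psi(Y')+o(n)$, where
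$$\Psi(y)=\max_{\mathbf z}\sum_i\sum_x\pi_i(x\mid y_i)\,\ell_i(x,\mathbf z).$$

The gradient of the $i$th summand in $y_i$ is $\beta\sqrt w$ times the covariance of $\ell_i$ and $e_{X_i}$ under $\pi_i$, so its norm is at most $\beta$. Thus $\Psi$ is $\beta\sqrt n$-Lipschitz. By (9),
$$\mathbb E\,\Psi(Y')=\mathbb E\,\Psi(Y^\circ)+o(n)=\mathrm{Ideal}(\mu\sqrt w)+o(n).$$
None of the error bounds depends on the priors or the metric. ∎

## D Relation to Existing Attack Frameworks

### D.1 Parameter-Only Bounds

The attack game, the attack-dependent baseline and the idealized benchmark are taken from [1], which builds on one-run auditing [3]. Related bounds for $f$-DP appear in [4, 5]. These results apply to a much larger class of mechanisms than ours, including orthogonal ones, so they cannot benefit from overlap between targets. Such overlap has been studied as *interference* in auditing [15, 16]. Treating unknown records as a source of noise goes back at least to noiseless privacy [17].

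### D.2 Optimal Attacks on Sums

The closest work on attacks is that of Azize and Basu [7], extending Sankararaman et al. [6]. They identify a Mahalanobis-weighted linear score as the asymptotically optimal membership test for an empirical mean, with or without Gaussian noise. Their records are i.i.d. with independent coordinates. Our regression attack uses the same weighting. Proposition 3.5 shows that its per-target optimality does not extend to arbitrary mechanisms, and Theorem 3.4 shows that its aggregate optimality does, up to the stated error.

Replica formulas [8, 9] give exact limits for i.i.d. random query matrices. They are more precise than Section 3 in that setting, but do not apply to arbitrary fixed queries.

### D.3 Additional Related Work

Summing per-record mutual informations, as in Corollary 3.3, is standard in generalization theory [18]. The link between pairwise conditional informations and entropy under random revelation underlies Montanari's pinning argument [11].

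Lemma A.1 is a smoothed entropic central limit theorem whose proof starts from Bonis's identity [10]. The related estimates in [10, 19, 20] are stated for isotropic sums or in terms of the ambient dimension. Our argument needs the effective dimension with no logarithmic loss. It also needs Lemma A.2, which turns a bound on entropy into a bound on its derivative of the same order.

For marginals, the final threshold $n\approx d^{k-1}$ matches the scale found by Kasiviswanathan et al. [21] for reconstruction attacks. Theorem 4.1 identifies the earlier thresholds and the exact optimal success between them.
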